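# The Number of Facets of the Fundamental Cone of a Parity Check over $\mathbb F_q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph-cover pseudocodewords of a parity check of degree $d$ generate a polyhedral cone. Over $\mathbb F_2$ this cone is described by $2d$ inequalities, and Skachek described it over $\mathbb F_3$ by $d^2+3d$ inequalities. We ask how short such a description, without auxiliary variables, can be over $\mathbb F_q$, $q=p^m$.

For $d\ge q+2$, the number of facets of the cone is shown to be a polynomial in $d$. Its degree is $q-1$ if $q$ is prime, $q/2$ if $q=2^m\ge16$, and $(1/2+o(1))q$ if $p$ is fixed and $m\to\infty$. For $d\ge10$ and sufficiently large $q$, the number of facets lies between $\frac12d^{q/2}$ and $d^{O(q\min\{p,\log d\})}$, with absolute constants.

## I. Introduction

The failures of linear-programming decoding are governed by pseudocodewords, and the pseudocodewords generate the *fundamental cone* of the parity-check matrix [1], [2]. Koetter, Li, Vontobel and Walker described this cone for binary codes [1]. Skachek did so for ternary codes, and remarked that more inequalities are needed as the field grows [3]. In his description, an inequality singles out at most two coordinates of a check and treats all the others alike.

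Less is known about larger fields. Over $\mathbb F_4$, the description of Frede, Kaibel and Merkert [4] shows that the number of facets is linear in the check degree $d$. Rosnes and Helmling constructed families of facets over prime fields, and conjectured complete lists for $\mathbb F_5$ and $\mathbb F_7$ [5]. Over $\mathbb F_{2^m}$, Liu and Draper use a relaxation built from binary checks [6], which has $O(qd)$ inequalities through the origin. Standard volume arguments [7] bound the number of facets by $d^{O(dq)}$. We know of no earlier bound that is polynomial in $d$ for any $q\ge5$.

In this work, we determine how far the ternary description can be extended. Over every field, a facet singles out at most $q-1$ coordinates, so finitely many families of inequalities suffice for all $d$. Over a prime field, the order of growth is exactly $d^{q-1}$. Over $\mathbb F_{2^m}$, $m\ge4$, it is exactly $d^{q/2}$. In fixed odd characteristic the exponent is asymptotic to $q/2$, and the proof uses the cap-set theorem. These results form Theorem IV.6. Theorem V.4 gives bounds that are uniform in $q$ and $d$. For $d\ge10$ and large $q$, they show that the number of facets is $d^{\Theta(q)}$ in each fixed characteristic.

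The lower bound for prime fields comes from a known family of inequalities. The other lower bounds and the upper bounds are, to our knowledge, new. All counts refer to inequalities in the entries of the pseudocodeword matrix. Much smaller descriptions exist if auxiliary variables are allowed [2].

## II. Definitions and Settings

Let $\mathbb F=\mathbb F_q$, where $q=p^m$ and $p$ is prime. The fundamental cone of a matrix is the intersection of the cones of its rows. Rescaling a coefficient of a check only permutes the variables. We therefore consider one check of degree $d\ge3$,
$$\mathcal C=\{c\in\mathbb F^d:\sigma(c)=0\},\qquad \sigma(x)=x_1+\dots+x_d .$$
We call $\sigma(x)$ the *sum* of $x$, and write $\mathbf e_i$ for the $i$-th unit vector.

An *item* is a pair $(i,\alpha)$ with $1\le i\le d$ and $\alpha\in\mathbb F^*$. The items of $x\in\mathbb F^d$ are the pairs $(i,x_i)$ with $x_i\neq0$. Let $E(x)$ be their $(q-1)\times d$ indicator matrix. A cover of a single check is a disjoint union of copies of that check. Hence the unscaled graph-cover pseudocodeword matrices $F=(f_i^{(\alpha)})$ are the finite sums of matrices $E(c)$, $c\in\mathcal C$.

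**Definition II.1.** The *fundamental cone* $\mathcal K$ is the convex cone generated by the matrices $E(c)$, $c\in\mathcal C$. Its number of facets is denoted by $N(q,d)$.

A *cost function* is a tuple $w=(w_1,\dots,w_d)$ of maps $w_i:\mathbb F\to\mathbb R$ with $w_i(0)=0$. It represents the inequality $\sum_{i,\alpha} w_i(\alpha)f_i^{(\alpha)}\ge0$. The cost of a vector is $w(x)=\sum_iw_i(x_i)$. We call $w$ *valid* if $w(c)\ge0$ on $\mathcal C$, and we call a codeword *tight* if $w(c)=0$.

Suppose that $w$ vanishes on $\mathcal C$. Codewords of weight two show that all $w_i$ are equal and odd. Codewords of weight three then show that they are additive, and so $w=0$. Thus $\mathcal K$ has full dimension, and $N(q,d)$ is the least number of inequalities that describe it. A valid $w\ne0$ defines a facet if and only if every cost function vanishing on the tight codewords is a multiple of $w$. We identify a facet with its cost function, up to a positive factor.

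A facet of the form $f_i^{(\alpha)}\ge0$ is *trivial*. For $d\ge4$, all $(q-1)d$ of these inequalities are facets, because the codewords with $c_i=0$ already span the variables of the other coordinates. For a nontrivial facet, every item occurs in a tight codeword. Otherwise, the indicator of that item would vanish on all tight codewords.

Put
$$\pi(g)=\min\{w(x):\sigma(x)=g\},\qquad \pi_i(g)=\min\{w(x):\sigma(x)=g,\ x_i=0\},$$
and $\bar w(\alpha)=-\pi(-\alpha)$. The next lemma is the analogue of Gomory's complementarity and subadditivity conditions [8].

**Lemma II.2.** *If $w$ is a nontrivial facet, then for all $i$ and all $\alpha,\gamma\in\mathbb F$,*
$$w_i(\alpha)=-\pi_i(-\alpha),\tag{1}$$
$$w_i(\alpha+\gamma)\le w_i(\alpha)+\bar w(\gamma).\tag{2}$$

*Proof.* Validity gives $w_i(\alpha)+\pi_i(-\alpha)\ge0$, and a tight codeword with $c_i=\alpha$ gives equality. Next, take a tight codeword with $c_i=\alpha+\gamma$ and change this entry to $\alpha$. The result has sum $-\gamma$ and cost $w_i(\alpha)-w_i(\alpha+\gamma)$. This cost is at least $\pi(-\gamma)$. ∎

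**Definition II.3.** A coordinate $i$ of a nontrivial facet is *ordinary* if $\pi_i=\pi$, or equivalently if $w_i=\bar w$. Otherwise it is *exceptional*.

We use two further devices.

*Translation.* Let $\varphi\neq0$ be a cost function, and let $y^0$ be a $\varphi$-cheapest vector of sum $b$. Define
$$w_i(\alpha)=\varphi_i(y^0_i+\alpha)-\varphi_i(y^0_i).\tag{3}$$
Then $w(c)=\varphi(y^0+c)-\varphi(y^0)$, so $w$ is valid. For fixed $y^0$, (3) is a linear bijection of cost functions. Hence $w$ is a facet if and only if every cost function that is constant on the $\varphi$-cheapest vectors of sum $b$ is a multiple of $\varphi$.

*Breaking ties.* Let $\omega$ be a cost function whose values on items are positive and linearly independent over $\mathbb Q$. For small $\epsilon>0$, the *perturbation* $\tilde w=w+\epsilon\omega$ orders $\mathbb F^d$ first by $w$ and then by $\omega$. Distinct vectors have distinct perturbed costs.

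## III. Binary and Ternary Codes

We recall the two known cases in this notation. For $q=2$, the cone is given by nonnegativity and by the inequalities $f_\ell\le\sum_{i\ne\ell}f_i$ [1].

For $q=3$, it is given [3] by nonnegativity, by the inequalities
$$2f_\ell^{(1)}+f_\ell^{(2)}\le\sum_{i\ne\ell}\big(f_i^{(1)}+2f_i^{(2)}\big),$$
$$f_k^{(2)}+f_\ell^{(2)}\le\sum_if_i^{(1)}+2\sum_{i\ne k,\ell}f_i^{(2)}\qquad(k\neq\ell),\tag{4}$$
and by their images under the exchange of the symbols $1$ and $2$. This makes $d^2+3d$ inequalities. The quadratic term comes from the two exceptional coordinates in (4).

## IV. Codes over a Fixed Field

We begin with two constructions. The first extends (4) to prime fields. It comes from the simplest of Gomory's cyclic group facets [8] and belongs to the families in [5]. We include the short proof.

**Lemma IV.1.** *If $q=p$ and $d\ge p+1$, then $N(p,d)\ge\binom d{p-1}$.*

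*Proof.* Identify $\mathbb F$ with $\{0,\dots,p-1\}$, and let $\varphi_i(\alpha)=\alpha$ and $b=p-1$. The cheapest vectors of sum $b$ are those whose integer sum is $p-1$.

Let $\psi$ take a constant value $\beta$ on these vectors. Then $\psi_i(\alpha)+\psi_j(p-1-\alpha)=\beta$ for $i\ne j$, so all $\psi_i$ are equal. Completing one entry $\alpha$ by ones gives $\psi_1(\alpha)+(p-1-\alpha)\psi_1(1)=\beta$ for every $\alpha$. Comparing with $\alpha=0$, we get $\psi=\psi_1(1)\varphi$.

Now apply (3), taking for $y^0$ the indicator vector of any set of $p-1$ coordinates. This gives a facet whose negative coefficients occur in exactly those coordinates. ∎

The second construction uses only the additive group of the field. Fix $b\ne0$ and put $X=\mathbb F\setminus\{0,b\}$. The involution $\alpha\mapsto b-\alpha$ has $r=\lceil q/2\rceil-1$ orbits on $X$. A *coloring* is a map $\chi:X\to\{1,\dots,d\}$ that is constant on orbits. Given $\chi$, define
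$$\varphi_i(b)=3,\qquad \varphi_i(\alpha)=\begin{cases}1&\text{if }\chi(\alpha)=i,\\2&\text{otherwise}\end{cases}\qquad(\alpha\in X).\tag{5}$$
A triple in $\mathbb F^3$ with sum $b$ is *good* if its entries lie in $X$ and have three different colors. Otherwise it is *bad*. Let $\tau(\chi)$ be the maximum, over $\alpha\in X$, of the number of bad triples with first entry $\alpha$.

**Lemma IV.2.** *Let $\tau(\chi)<q/3$. For each $\ell$, formulas (5) and (3) with $y^0=b\mathbf e_\ell$ define a facet. Distinct pairs $(\ell,\chi)$ give distinct facets.*

*Proof.* Every vector of sum $b$ costs at least $3$. This is clear for weight one and for weight at least three. A vector of weight two has entries $\alpha,b-\alpha\in X$ in different coordinates, and at most one of them costs $1$.

Let $\psi$ be constant on the vectors of sum $b$ and cost $3$. After subtracting a multiple of $\varphi$, we may assume that the constant is $0$. Put $v(\alpha)=\psi_{\chi(\alpha)}(\alpha)$ on $X$, and $v(0)=v(b)=0$. Vectors of weight one and two give
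$$\psi_i(b)=0,\qquad\psi_j(b-\alpha)=-v(\alpha)\quad(\alpha\in X,\ j\ne\chi(\alpha)).$$
So it suffices to prove $v=0$.

Place each entry of a good triple in the coordinate given by its color. The resulting vector costs $3$, so $v$ sums to zero on the triple. Consider
$$S=\sum_{\alpha+\gamma+\eta=b}\big(v(\alpha)+v(\gamma)+v(\eta)\big)^2=3q\|v\|^2+6\Big(\sum_\alpha v(\alpha)\Big)^2 .$$
Only bad triples contribute to $S$. By the Cauchy–Schwarz inequality and symmetry, $S\le9\tau(\chi)\|v\|^2$. Since $9\tau(\chi)<3q$, we get $v=0$.

Finally, $\ell$ is the only coordinate with negative coefficients, and $w_\ell(-b)=-3$ fixes the scale. Thus the facet determines $\ell$, $\varphi$ and $\chi$. ∎

Call a triple of sum $b$ *degenerate* if it has an entry in $\{0,b\}$ or two equal entries. Each $\alpha\in X$ is the first entry of at most $7$ degenerate triples. If $q$ is even, there are at most $4$, since two equal entries force the third to be $b$. The entries of a nondegenerate triple lie in three different orbits, since entries $\alpha$ and $b-\alpha$ force the third to be $0$.

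Consequently, if $q=16$ or $q\ge23$, every coloring that is injective on orbits has $\tau(\chi)<q/3$. For these fields and $d\ge r$,
$$N(q,d)\ge d\cdot d(d-1)\cdots(d-r+1).\tag{6}$$

**Example IV.1.** Over $\mathbb F_{16}$ there are seven orbits $\{\alpha,\alpha+b\}$. Assign them to seven different coordinates, and let $\ell$ be an eighth. The resulting facet has these eight coordinates exceptional when $d$ is large, and all its coefficients lie between $-3$ and $3$. By Lemma IV.4 below, no facet over $\mathbb F_{16}$ has nine exceptional coordinates.

We turn to upper bounds. The next lemma adapts Bondy's forest argument [9].

**Lemma IV.3.** *Let $I_1,I_2,\dots$ be disjoint sets of coordinates. Let $B_1,B_2,\dots$ be nonempty subsets of a set of $q$ vectors, such that the vectors in $B_t$ agree outside $I_t$. Then $\sum_t(|B_t|-1)\le q-1$.*

*Proof.* Join one vector of $B_t$ to the others by edges labeled $t$. A cycle containing the label $t$ would contain a path that avoids this label and joins two distinct vectors of $B_t$. The entries in $I_t$ are constant along such a path, so the two vectors would be equal. Hence the graph is a forest. ∎

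We need two results from additive combinatorics.

- **Olson's theorem [10].** Every sequence of more than $m(p-1)$ elements of $\mathbb F_p^m$ has a nonempty subsequence of sum zero.
- **The tricolored cap-set bound [11, Theorem A′],** which extends [12]. Suppose that $M$ triples $(a_i,a'_i,a''_i)$ of elements of $\mathbb F_p^n$ satisfy $a_j+a'_l=a''_i$ if and only if $i=j=l$. Then $M\le3(pe^{-1/18})^n$.

**Lemma IV.4.** *The number of exceptional coordinates of a nontrivial facet is*

1. *at most $q-1$;*
2. *at most $q/2$ if $p=2$;*
3. *at most $(\frac12+mp^2e^{-m/18})q$ if $p$ is odd.*

*Proof.* **Step 1: normalization.** Let $w$ be the facet. Choose $z_i$ minimizing $w_i$, with $z_i=0$ whenever $\min w_i=0$. Put
$$\varphi_i(\alpha)=w_i(z_i+\alpha)-w_i(z_i)\ge0,\qquad y^0=-z,\qquad b=\sigma(y^0),\qquad\beta=\varphi(y^0).$$
Then (3) holds, $y^0$ is a cheapest vector of sum $b$, and every item of $y^0$ has positive cost. Define $\rho,\rho_i$ from $\varphi$ as $\pi,\pi_i$ were defined from $w$. By (1),
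$$\varphi_i(\alpha)+\rho_i(b-\alpha)=\beta\quad\text{for all }i,\alpha.\tag{7}$$

Let $J=\{i:\rho_i\ne\rho\}$ and $L=\operatorname{supp}(y^0)\setminus J$. A coordinate outside $J\cup L$ has $z_i=0$ and $\rho_i=\rho$, so it is ordinary. We therefore bound $|J|+|L|$.

Take a perturbation $\tilde\varphi$ in which $\omega(y^0)$ is smaller than the $\omega$-cost of every item not in $y^0$. All items have positive $\tilde\varphi$-cost. Let $s(g)$ be the unique $\tilde\varphi$-cheapest vector of sum $g$. If some $\varphi$-cheapest vector of sum $g$ uses only items of $y^0$, then so does $s(g)$. In particular, $s(b)=y^0$.

**Step 2: coordinates in $L$.** Let $i\in L$. Among the vectors $s(g)$ with nonzero $i$-th entry, take the cheapest, and call that entry $\alpha$. Deleting it shows that $s(g-\alpha)$ costs at most $\tilde\varphi(s(g))-\tilde\varphi_i(\alpha)$. Hence the $i$-th entry of $s(g-\alpha)$ is zero, and uniqueness gives $s(g)=s(g-\alpha)+\alpha\mathbf e_i$. So two of the vectors $s(\cdot)$ differ only in coordinate $i$.

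**Step 3: coordinates in $J$.** Let $i\in J$, and pick $g$ with $\rho(g)<\rho_i(g)$. By (7), $\rho(g)+\varphi_i(b-g)<\beta$. Thus $b$ can be represented at a cost below $\beta$ if coordinate $i$ may contribute any number of items, with repetitions. For small $\epsilon$, the same holds for $\tilde\varphi$.

Take a $\tilde\varphi$-cheapest representation of this kind. It consists of a vector $y$ with $y_i=0$ and sum $h$, together with items $(i,\alpha_1),\dots,(i,\alpha_k)$. Here $k\ge2$, because every vector of sum $b$ costs at least $\beta$. Moreover,
$$s(h)=y,\qquad s(h+\alpha_t)=y+\alpha_t\mathbf e_i\quad(1\le t\le k).\tag{8}$$
Indeed, if one of these equalities failed, substituting the left side for the right side would give a cheaper representation.

Let $J_2$ be the set of $i\in J$ for which the $\alpha_t$ are not all equal. For such $i$, (8) gives three vectors that agree outside coordinate $i$. For $i\in J_1=J\setminus J_2$, it gives two, and
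$$b=h+k\alpha_1,\qquad2\le k\le p-1,\tag{9}$$
since $p$ equal items could be deleted. Lemma IV.3 now yields
$$2|J_2|+|J_1|+|L|\le q-1.\tag{10}$$
This proves part 1.

**Step 4: characteristic two.** Here $J_1=\varnothing$ by (9). For $i\in L$, the equality $\rho_i=\rho$ implies $\rho(g+\alpha)\le\rho(g)+\varphi_i(\alpha)$ for all $g,\alpha$.

Let $y$ be obtained from $y^0$ by deleting the entries in a subset of $L$. Restoring them one at a time gives
$$\beta\le\rho(\sigma(y))+\beta-\varphi(y).$$
So $y$ is $\varphi$-cheapest, and $s(\sigma(y))$ uses only items of $y^0$. The nonzero entries of $y^0$ are linearly independent over $\mathbb F_2$, since a subset of sum zero could be deleted. Therefore $s(\sigma(y))=y$.

We obtain $2^{|L|}$ vectors $s(\cdot)$ that agree outside $L$. Lemma IV.3 gives $2|J|+2^{|L|}\le q$. Since $2|L|\le2^{|L|}$, part 2 follows.

**Step 5: odd characteristic.** Put $D=m(p-1)$. By Olson's theorem, every $s(g)$ has at most $D$ nonzero entries. In particular, $|L|\le D$.

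Fix $k$, and consider the coordinates $i\in J_1$ that have this value in (9). From now on, $h_i$ and $\alpha_i$ denote the elements $h$ and $\alpha_1$ belonging to coordinate $i$, and $g_i=h_i+\alpha_i$. Draw an arc from $j$ to $l$ if $s(h_j)_l\ne0$. There are no loops, and all outdegrees are at most $D$. By Turán's theorem, there is an independent set $J'$ containing at least a fraction $1/(2D+1)$ of these coordinates.

Let $i,j,l\in J'$ satisfy $h_j+\alpha_l=g_i$. The vector $s(h_j)+\alpha_l\mathbf e_l$ has sum $g_i$, so by (8),
$$\tilde\varphi(s(h_j))+\tilde\varphi_l(\alpha_l)\ \ge\ \tilde\varphi(s(h_i))+\tilde\varphi_i(\alpha_i).\tag{11}$$
Suppose that equality holds. Then this vector is $s(g_i)$, whose only nonzero entry in $J'$ is at $i$. Thus $l=i$ and $h_j=h_i$. By (9), $\alpha_j=\alpha_i$. Hence $s(g_j)=s(g_i)$, which forces $j=i$.

We remove the costs by the power trick of [11, Lemma 3.4]. Let $n=|J'|\geq1$, and consider the words of length $nt$ in which every element of $J'$ occurs $t$ times. To each word, assign the three corresponding words of $h$'s, $\alpha$'s and $g$'s in $\mathbb F^{nt}$.

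Suppose that the $h$-word of one word and the $\alpha$-word of a second add up to the $g$-word of a third. Summing (11) over all positions gives equal totals on both sides. So equality holds in every position, and the three words coincide. The cap-set bound gives
$$\frac{(nt)!}{t!^{\,n}}\le3\big(qe^{-m/18}\big)^{nt}.$$
Letting $t\to\infty$, we obtain $n\le qe^{-m/18}$. Hence $|J_1|\le(p-2)(2D+1)qe^{-m/18}$. By (10),
$$|J|+|L|\le\tfrac12\big(q-1+|J_1|+D\big)\le\big(\tfrac12+mp^2e^{-m/18}\big)q.\qquad∎$$

The next lemma shows that the number of ordinary coordinates is immaterial.

**Lemma IV.5.** *Let $k\le q-1$ and $d\ge q+2$. The map $w\mapsto w^+=(w_1,\dots,w_d,\bar w)$ is a bijection between the nontrivial facets with exceptional set $\{1,\dots,k\}$ for degree $d$ and those for degree $d+1$.*

*Proof.* By the definition of $\bar w$, the function $w^+$ is valid. Each new item occurs in a tight codeword. So a cost function vanishing on the tight codewords is determined by its first $d$ components, and $w^+$ is a facet. By (2), the new coordinate does not change $\pi$. Hence it is ordinary, and the exceptional set is unchanged.

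Conversely, let $w^+$ be a nontrivial facet for degree $d+1$ with exceptional set $\{1,\dots,k\}$. Its last three coordinates are ordinary. Let $w$ be its restriction to the first $d$ coordinates. By (1), the last component of $w^+$ is $\bar w$. If $w$ were zero or trivial, then $\bar w=0$, and the same would be true of $w^+$. It remains to show that $w$ is a facet.

Let $u$ vanish on the tight codewords of $w$, and let $(x,\alpha,\gamma,\gamma')$ be tight for $w^+$, where $x\in\mathbb F^{d-2}$. Permuting ordinary coordinates preserves tightness. By (2), so does removing an entry from an ordinary coordinate and adding it to another coordinate. Put $x'=x+\alpha\mathbf e_1$ and $x''=x'+\gamma'\mathbf e_1$. Then the following codewords are tight for $w$:
$$(x'',\gamma,0),\quad(x'',0,\gamma),\quad(x',\gamma,\gamma'),\quad(x',0,\gamma+\gamma'),\quad(x,\alpha,\gamma+\gamma').$$
The first two give $u_{d-1}(\gamma)=u_d(\gamma)$. The next two then give $u_d(\gamma)+u_d(\gamma')=u_d(\gamma+\gamma')$. The last one shows that $(u_1,\dots,u_d,u_d)$ vanishes on $(x,\alpha,\gamma,\gamma')$. This cost function is therefore a multiple of $w^+$, and $u$ is a multiple of $w$. ∎

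We can now state the first of the two main results.

**Theorem IV.6.** *Let $q=p^m$. For $d\ge q+2$, the number $N(q,d)$ is a polynomial in $d$. Its degree $\kappa(q)$ has the following properties.*

1. *$\kappa(q)\le q-1$, with equality if $q$ is prime.*
2. *$\kappa(q)\ge\lceil q/2\rceil$ for all $q\notin\{4,8,9\}$.*
3. *$\kappa(q)=q/2$ if $p=2$ and $q\ge16$.*
4. *$\kappa(q)\le(\frac12+mp^2e^{-m/18})q$ if $p$ is odd. Hence $\kappa(p^m)/p^m\to\frac12$ when $p$ is fixed and $m\to\infty$.*

*Proof.* Let $a_k$ be the number of nontrivial facets with exceptional set $\{1,\dots,k\}$. By Lemma IV.5, it does not depend on $d\ge q+2$. Symmetry and Lemma IV.4 give
$$N(q,d)=(q-1)d+\sum_{k=0}^{q-1}a_k\binom dk .$$
The upper bounds on the degree follow from Lemma IV.4. The lower bounds follow from Lemma IV.1 and (6), since every prime power outside $\{4,8,9\}$ is prime, equal to $16$, or at least $23$. ∎

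**Example IV.2.** As $d\to\infty$, we have $N(16,d)=\Theta(d^8)$ and $N(17,d)=\Theta(d^{16})$. Similarly, $N(256,d)=\Theta(d^{128})$ and $N(257,d)=\Theta(d^{256})$. The exclusion of $q=4$ in part 2 is necessary, since $\kappa(4)=1$ by [4].

## V. Codes over Growing Fields

The coefficients $a_k$ depend on $q$, so Theorem IV.6 gives no bound when $q$ and $d$ grow together. To obtain one, we show that a facet is determined by few of its $(q-1)d$ coefficients.

Let $w$ be a nontrivial facet, and fix a perturbation $\tilde w$. Let $s_i(g)$ be the unique $\tilde w$-cheapest vector with sum $g$ and $i$-th entry zero. Let $U$ be the set of items that occur in at least one of the vectors $s_i(g)$.

Every nonzero codeword has positive $\tilde w$-cost. Hence no nonempty set of nonzero entries of $s_i(g)$ has sum zero. It follows that $s_i(0)=0$, and that each $s_i(g)$ has at most $\Delta=\min\{d,q\}$ items.

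We bound $|U|$ in two ways. The first uses the **Kemperman–Scherk theorem** [13], [14]: if $A,B$ are finite subsets of an abelian group and some element of $A+B$ has exactly one representation, then $|A+B|\ge|A|+|B|-1$. By induction, if some element of $A_1+\dots+A_n\subseteq\mathbb F$ has exactly one representation, then
$$\sum_t(|A_t|-1)\le q-1.\tag{12}$$

**Lemma V.1.** *We have $|U|\le72q(2+\ln\Delta)$.*

*Proof.* List the vectors $s_i(g)$ greedily as $x^1,x^2,\dots$, always choosing one with the largest number of *new* items, that is, items absent from the earlier vectors. Let $k_j$ be the number of new items of $x^j$. Then $\Delta\ge k_1\ge k_2\ge\cdots$ and $|U|=\sum_jk_j$.

We claim that $k_j\le72q/j$. This is clear for $j<12$, so let $j\ge12$ and $k=k_j\ge1$. For $t\le j$, write $x^t=s_{i_t}(g_t)$. Assign the coordinates independently and uniformly to $2k$ classes. A class $R$ is *active* for $t$ if $i_t\notin R$ and $R$ contains the coordinate of a new item of $x^t$. For a given class, this has probability at least $\frac12(1-e^{-1/2})>\frac16$.

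If $R$ is active for $t$, then the restriction $x^t|_R$ is the cheapest vector with its sum among those supported in $R$. Let $A_{t,R}$ be the set of sums of vectors supported in $R$ that cost at most $\tilde w(x^t|_R)$.

Fix $t$, and consider the sumset of the $A_{t,R}$ over its active classes. The element $\sum_R\sigma(x^t|_R)$ has only one representation. A second one would give a vector other than $x^t$, with sum $g_t$, with zero at $i_t$, and with no larger cost. By (12),
$$\sum_{R\text{ active for }t}(|A_{t,R}|-1)\le q-1.$$

Now fix $R$, and suppose that it is active for $n_R$ indices $t\le j$. The corresponding restrictions are distinct, because each contains an item that the earlier ones lack. Each is cheapest for its sum, so their sums are distinct too. Ordering them by cost gives
$$\sum_{t:\ R\text{ active for }t}(|A_{t,R}|-1)\ge\binom{n_R}2.$$

The expectation of $n_R$ is at least $j/6$. By convexity, the expectation of $\binom{n_R}2$ is at least $j^2/144$. Comparing the two counts gives $2kj^2/144\le jq$, which proves the claim. Therefore
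$$|U|\le\sum_{j\le72q}\min\{\Delta,72q/j\}\le72q(2+\ln\Delta).\qquad∎$$

The second bound removes the logarithm in fixed characteristic. Like Olson's proof [10], it uses the group algebra in characteristic $p$.

**Lemma V.2.** *We have $|U|\le pq$.*

*Proof.* Let $\mathbb K$ be the field of Hahn series in $T$, with real exponents and coefficients in $\overline{\mathbb F}_p$. A series is *integral* if it has no negative exponents, and its *residue* is then its constant coefficient.

Let $\mathcal A$ be the group algebra over $\mathbb K$ of the additive group of $\mathbb F$, with basis $[\alpha]$. It has dimension $q$. For every $R\in\mathcal A$, the power $R^p$ is a scalar, namely the $p$-th power of the sum of the coefficients of $R$. Hence the elements
$$P_i=\sum_{\alpha\in\mathbb F}T^{\tilde w_i(\alpha)}[\alpha]$$
are invertible, since the exponents in each $P_i$ are distinct.

Introduce unknowns $\xi_{i,\alpha}\in\mathbb K$ for $(i,\alpha)\in U$. Set all other $\xi_{i,\alpha}$ to zero, including the $\xi_{i,0}$. Put
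$$R_i=P_i^{-1}\sum_\alpha\xi_{i,\alpha}T^{\tilde w_i(\alpha)}[\alpha].$$
Choose distinct $\lambda_1,\dots,\lambda_d\in\overline{\mathbb F}_p$, and impose the conditions
$$\sum_i\theta(\lambda_i)R_i=0\quad\text{for all }\theta\in\overline{\mathbb F}_p[Z]\text{ with }\deg\theta<p.\tag{13}$$
These amount to $pq$ homogeneous linear equations over $\mathbb K$.

Suppose that $|U|>pq$. Then (13) has a nonzero solution. Scale it so that all $\xi_{i,\alpha}$ are integral and one of them has nonzero residue. After renumbering, that one is $\xi_{1,\gamma}$.

Let $x=s_j(g)$ with $j\ne1$, and let $c_i$ be the residue of $\xi_{i,x_i}$. Define $\Phi(R)$ to be $T^{-\tilde w(x)}$ times the coefficient of $[g]$ in $R\prod_{i\ne j}P_i$. For a set $I$ of coordinates with $j\notin I$,
$$\Phi\Big(\prod_{i\in I}R_i\Big)=\sum_{\sigma(y)=g,\ y_j=0}T^{\tilde w(y)-\tilde w(x)}\prod_{i\in I}\xi_{i,y_i}.\tag{14}$$
Since $x$ is the unique cheapest vector in this sum, (14) is integral with residue $\prod_{i\in I}c_i$.

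We claim that if $n\ge1$, $1,j\notin I$ and $n+|I|\le p$, then $\Phi(R_1^n\prod_{i\in I}R_i)$ is integral with residue $c_1^n\prod_{i\in I}c_i$. The case $n=1$ is (14). For $n\ge2$, the set $I'=I\cup\{1,j\}$ has at most $p$ elements. Choose $\theta$ of degree less than $p$ with $\theta(\lambda_1)=1$ and $\theta(\lambda_i)=0$ for the other $i\in I'$. Then (13) and (14) give
$$R_1=-\sum_{i\notin I'}\theta(\lambda_i)R_i,\qquad c_1=-\sum_{i\notin I'}\theta(\lambda_i)c_i.$$
Substituting the first identity for one factor $R_1$ proves the claim by induction on $n$.

Thus $\Phi(R_1^p)$ has residue $c_1^p$, while $\Phi(1)$ has residue $1$. So the scalar $R_1^p$ is integral with residue $c_1^p$, whichever $x$ was chosen. For a vector $x$ containing the item $(1,\gamma)$, this residue is nonzero. For $x=s_2(0)=0$, it is zero. This is a contradiction. ∎

**Lemma V.3.** *Let $n\ge q$ be an integer, and suppose that $|U|\le n$ for every nontrivial facet. Then $N(q,d)\le d^{11n}$.*

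*Proof.* The number of integer vectors in dimension at most $n$, indexed by a given set and with $\ell_1$-norm at most $nd^2$, is at most
$$2^n\binom{n+nd^2}n\le\big(2e(1+d^2)\big)^n\le d^{4n}.\tag{15}$$
We encode a nontrivial facet $w$ in three parts.

The first part is $U$. As $n\ge q$, there are at most $(ed)^n\le d^{2n}$ possibilities.

The second part is $\sum_{i,g}E(s_i(g))$. It is supported on $U$ and has $\ell_1$-norm at most $qd^2$, so (15) applies. It determines all the vectors $s_i(g)$. Indeed, let $s'_i(g)$ be another family with $\sigma(s'_i(g))=g$ and $s'_i(g)_i=0$ that has the same matrix sum. It has the same total $\tilde w$-cost, so uniqueness gives $s'_i(g)=s_i(g)$ for all $i,g$.

For the third part, define a linear map $\Lambda$ onto $\mathbb R^U$. It fixes the unit vector of each item in $U$, and sends that of any other item $(i,\alpha)$ to $-E(s_i(-\alpha))$. This map is determined by the first two parts. By (1),
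$$\langle w,F\rangle=\langle w|_U,\Lambda F\rangle\quad\text{for all }F.$$
So $w|_U$ determines $w$, and it is valid for the full-dimensional cone $\Lambda\mathcal K$.

If $u\in\mathbb R^U$ vanishes on $\Lambda E(c)$ for all tight $c$, then $u\circ\Lambda$ is a multiple of $w$, and $u$ is a multiple of $w|_U$. Hence $w|_U$ is a facet of $\Lambda\mathcal K$. Choose $|U|-1$ linearly independent vectors $\Lambda E(c)$ with $c$ tight. Their sum lies in the relative interior of this facet, and therefore determines it. We take this sum as the third part. It is an integer vector of $\ell_1$-norm at most $nd^2$, so (15) applies again.

There are thus at most $d^{10n}$ nontrivial facets, and fewer than $qd$ trivial ones. ∎

The following theorem is the second main result.

**Theorem V.4.** *There are absolute constants $C$ and $q_0$ such that, for every prime power $q=p^m$ and every $d\ge3$,*
$$N(q,d)\le d^{\,Cq\min\{p,\ \ln d,\ \ln q\}},$$
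*and, if $q\ge q_0$ and $d\ge10$,*
$$N(q,d)\ge\tfrac12\,d^{\lceil q/2\rceil}.$$
*In particular, in each fixed characteristic, $N(q,d)=d^{\Theta(q)}$ uniformly for $q\ge q_0$ and $d\ge10$.*

*Proof.* The upper bound follows from Lemmas V.1–V.3.

For the lower bound, color the $r=\lceil q/2\rceil-1$ orbits in Lemma IV.2 independently and uniformly. Fix $\alpha\in X$ and condition on its color. A nondegenerate triple with first entry $\alpha$ is bad with probability at most $3/d\le0.3$. The expected number of bad triples with first entry $\alpha$ is therefore at most $0.3q+7$.

Changing the color of one other orbit changes this number by at most $4$. By the bounded differences inequality [15], for $q>210$ the number reaches $q/3$ with probability at most
$$\exp\Big(-\frac{2(q/30-7)^2}{16r}\Big).$$
A union bound over $\alpha$ shows that, for large $q$, at least half of the $d^r$ colorings satisfy $\tau(\chi)<q/3$. Each of them gives $d$ facets by Lemma IV.2, and all these facets are distinct. ∎

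Two gaps remain. We have not determined $\kappa(q)$ exactly for $q=8$ or for proper powers of odd primes, and part 4 of Theorem IV.6 improves on $q-1$ only when $m$ is large. Also, when the characteristic grows, the exponents in Theorem V.4 differ by a factor of order $\min\{p,\ln d,\ln q\}$.

## References

[1] R. Koetter, W.-C. W. Li, P. O. Vontobel and J. L. Walker, "Characterizations of pseudo-codewords of (low-density) parity-check codes," *Adv. Math.*, vol. 213, 2007.

[2] M. F. Flanagan, V. Skachek, E. Byrne and M. Greferath, "Linear-programming decoding of nonbinary linear codes," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[3] V. Skachek, "Characterization of graph-cover pseudocodewords of codes over $\mathbb F_3$," arXiv:1007.3808, 2010.

[4] J. Frede, V. Kaibel and M. Merkert, "Binary cyclic transversal polytopes," arXiv:2404.06088, 2024.

[5] E. Rosnes and M. Helmling, "Adaptive linear programming decoding of nonbinary linear codes over prime fields," arXiv:1708.06959, 2017.

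[6] X. Liu and S. C. Draper, "ADMM LP decoding of non-binary LDPC codes in $\mathbb F_{2^m}$," arXiv:1409.5141, 2014.

[7] G. M. Ziegler, "Lectures on 0/1-polytopes," in *Polytopes: Combinatorics and Computation*, Birkhäuser, 2000.

[8] R. E. Gomory, "Some polyhedra related to combinatorial problems," *Linear Algebra Appl.*, vol. 2, 1969.

[9] J. A. Bondy, "Induced subsets," *J. Combin. Theory Ser. B*, vol. 12, 1972.

[10] J. E. Olson, "A combinatorial problem on finite abelian groups, I," *J. Number Theory*, vol. 1, 1969.

[11] J. Blasiak, T. Church, H. Cohn, J. A. Grochow, E. Naslund, W. F. Sawin and C. Umans, "On cap sets and the group-theoretic approach to matrix multiplication," *Discrete Analysis*, 2017, arXiv:1605.06702.

[12] J. S. Ellenberg and D. Gijswijt, "On large subsets of $\mathbb F_q^n$ with no three-term arithmetic progression," *Ann. of Math.*, vol. 185, 2017.

[13] J. H. B. Kemperman, "On complexes in a semigroup," *Indag. Math.*, vol. 18, 1956.

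[14] P. Scherk, "Distinct elements in a set of sums," *Amer. Math. Monthly*, vol. 62, 1955.

[15] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge Univ. Press, 1989.
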